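# Order-Optimal Batch-Size Control for Synchronous Federated Learning with Smooth Sample Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch-size control in wireless *federated learning* (FL) is usually designed by minimizing latency subject to a convergence bound for one algorithm. We solve this problem, up to universal constants, over all update rules and all time-varying, channel-dependent batch sizes. We assume synchronous rounds, i.i.d. data, nonconvex mean-squared smooth sample losses and a small target error $\epsilon$. Guarantees are worst-case over losses and dimensions, and batch sizes may not depend on gradient values.

We first prove a necessary and sufficient round–batch scaling law for arbitrary schedules, with or without local steps. For slow fading, we derive the minimum *end-to-end* (E2E) latency in closed form and attain it with one vector per upload. Without local steps, the single batch-size sequence $1,1,4,1,1,4,16,\dots$ is order-optimal on every network. For fast fading that is i.i.d. across rounds with a known law, we determine the minimum expected latency and give a causal policy attaining it. This policy sends $O(\log(1/\epsilon))$ vectors per upload, which our model charges as one upload. Finally, constant and increasing batch sizes can be polynomially suboptimal, whatever update rule they use.

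## I. Introduction

The training time of an FL system depends on both communication and computation (C²). A larger batch gives a better gradient estimate but lengthens the round, by an amount that depends on the speeds and channels of the devices. Earlier designs split a fixed global batch among the devices [2] or increase the batch geometrically [3].

Yang, Wang and Huang [1] optimize the global batch size $B$ together with its allocation. From an upper bound for local SGD they obtain the law $\alpha/(\epsilon-\beta/B)$ for the number of rounds. They optimize the resulting latency under slow fading, and propose a rule for fast fading that they describe as suboptimal. This leaves two questions. Which batch-size schedules can reach a given accuracy at all? Which of them is fastest on a given network?

If only the average loss is smooth, constant batches are already optimal in the models of [4], [5]. In learning problems, however, the individual sample losses are often smooth too. Variance reduction then lowers the sample complexity [6], [7], [8] and the number of rounds for identical devices [9]. For unequal speeds and free communication, Freya PAGE [10] is optimal for large finite sums. In the stochastic setting, Rennala MVR [11] leaves a gap between its upper and lower bounds. These works do not characterize the feasible schedules or optimize them over fading channels.

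We answer both questions for synchronous FL under the assumptions of Section II.

- **Round–batch scaling law.** We assign an effective length $\Lambda$ to each schedule. Up to universal constants, accuracy $\epsilon$ is attainable if and only if $\Lambda\ge L\Delta/\epsilon$. The converse covers all randomized update rules. One causal rule attains the law on every schedule.
- **Optimal control with slow fading.** We find the minimum latency for arbitrary speeds and upload times. An order-optimal schedule uses batch size $4^j$ once every $2^j$ model updates, with the small batches optionally handled by one device.
- **Optimal control with fast fading.** For every i.i.d. fading law, the minimum expected latency is determined by a single-round optimization problem. It is attained by a channel-dependent rule that enlarges a batch when a larger one is overdue.
- **Separation.** On an explicit network of $K$ devices, every schedule with monotone round lengths is slower than ours by a factor $\Omega(K^{1/3}/\log K)$.

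Several ingredients come from earlier work. We allocate batches by the latency equilibrium principle of [1]. Nested and tree-structured variance reduction appear in [7], [12]. Our estimator uses delayed second differences and a Littlewood–Paley inequality in the style of [13]. Our hard instance builds on the chain of [14] and the random masking of [8], and lets the difficulty vary along the chain. The sequence $1,1,4,\dots$ is the termwise square of the universal restart sequence of [15].

Section II gives the model and Section III the scaling law. Sections IV and V treat slow and fast fading. Section VI compares benchmark schemes, and Section VII concludes.

## II. Models and Metrics

Throughout, $c,C,c_0,C_0,\dots$ are positive universal constants. Unnumbered ones may change from line to line.

### A. Federated Learning Model

A server and $K$ devices seek a stationary point of $F(\mathbf w)=\mathbb E_z\,l(\mathbf w;z)$ on $\mathbb R^D$, starting from $\mathbf w_0=0$. All devices draw independent samples from the same distribution.

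**Assumption 1 (Mean-Squared Smoothness).** $\mathbb E\|\nabla l(\mathbf u;z)-\nabla l(\mathbf v;z)\|^2\le L^2\|\mathbf u-\mathbf v\|^2$.

**Assumption 2 (Bounded Gap).** $F(\mathbf w_0)-\inf F\le\Delta$.

**Assumption 3 (Gradient Noise).** $\mathbb E\nabla l(\mathbf w;z)=\nabla F(\mathbf w)$ and $\mathbb E\|\nabla l(\mathbf w;z)-\nabla F(\mathbf w)\|^2\le\sigma^2$.

Assumption 1 holds when every sample loss is $L$-smooth. It is stronger than the smoothness of $F$ assumed in [1].

A *query* takes one sample, fresh or reused, and evaluates its loss and gradient at up to three points. Charging each point separately changes latencies by a factor of at most three. A *schedule* specifies the number $b_{k,n}\ge0$ of queries made by device $k$ in rounds $n=1,\dots,R$. The global batch size is $B_n=\sum_k b_{k,n}\ge1$.

An *update rule* chooses the queries and the final output. A query may depend on shared randomness and on all answers from earlier rounds. We treat two modes together.

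- *With local steps*, a query may also depend on its own device's earlier answers in the current round. We set $b_n=\max_k b_{k,n}$.
- *Without local steps*, it may not. We set $b_n=1$.

### B. Device Heterogeneity Model

Device $k$ performs $f_k>0$ queries per second and needs $T_{k,n}\ge0$ seconds to upload in round $n$. As in [1], broadcasting and server computation are free. Round $n$ lasts
$$\tau_n=\max_{k:\,b_{k,n}>0}\big(T_{k,n}+b_{k,n}/f_k\big).\tag{1}$$
Under *slow fading*, $T_{k,n}=T_k$. Under *fast fading*, the vectors $\mathbf T_n=(T_{k,n})_k$ are i.i.d. over $n$ with an arbitrary known law, and $\mathbf T_n$ is observed at the start of round $n$.

Our lower bounds allow uploads of any size. We state the upload size for each upper bound.

### C. Performance Metrics

A schedule is *$\epsilon$-feasible* if, in every dimension, some update rule outputs $\hat{\mathbf w}$ with $\mathbb E\|\nabla F(\hat{\mathbf w})\|^2\le\epsilon$ for all losses satisfying Assumptions 1–3.

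A *control policy* chooses $(b_{k,n})_k$ from $\mathbf T_1,\dots,\mathbf T_n$ and its own randomness, and decides after each round whether to stop. It must almost surely produce a finite $\epsilon$-feasible schedule. The minimum E2E latency $T^*$ is the infimum of $\mathbb E\sum_{n\le R}\tau_n$ over such policies.

For a sufficiently large $C_0$, we assume throughout that
$$\sigma^2/\epsilon\ge C_0,\qquad L\Delta/\epsilon\ge C_0\,\sigma/\sqrt\epsilon .\tag{2}$$
Both conditions hold for small $\epsilon$. Let $J$ be the least integer with $4^J\ge26\sigma^2/\epsilon$, and put
$$N=\lceil200L\Delta/\epsilon\rceil,\qquad S=N+2^{J+1},\qquad \Lambda_0=20S,\qquad b_{\max}=2^J\Lambda_0 .$$
By (2), $\Lambda_0=\Theta(L\Delta/\epsilon)$.

## III. Analysis of Schedule-Regulated Convergence

### A. A Multi-Level Update Rule

We distinguish model updates, called *steps* and indexed by $t$, from rounds. The work is divided into *jobs* $(j,i)$, with level $0\le j\le J$ and index $i\ge0$.

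Job $(j,i)$ is released when $\mathbf w_{i2^j}$ is produced. It must be completed before $\mathbf w_{(i+1)2^j}$ is produced. Its result $\mathbf v_{j,i}$ is the average, over $4^j$ fresh samples, of
$$\begin{cases}\nabla l(\mathbf w_{i2^j};z)-2\nabla l(\mathbf w_{(i-1)2^j};z)+\nabla l(\mathbf w_{(i-2)2^j};z),&j<J,\\ \nabla l(\mathbf w_{i2^J};z),&j=J.\end{cases}$$

The first steps are a warm-up: $\mathbf w_t=\mathbf w_0$ for all $t\le2^{J+1}$, including negative $t$. For $t\ge2^{J+1}$, set $\mathbf w_{t+1}=\mathbf w_t-\eta\mathbf g_t$. With $i_j=\lfloor(t+1)/2^j\rfloor-1$, the gradient estimate is
$$\begin{aligned}\mathbf g_t={}&\mathbf v_{J,i_J}+\Big(\frac t{2^J}-i_J\Big)(\mathbf v_{J,i_J}-\mathbf v_{J,i_J-1})\\&+\sum_{j<J}\Big[\frac12\Big(\frac t{2^j}-2i_{j+1}\Big)\mathbf v_{j,2i_{j+1}}+\sum_{i=2i_{j+1}+1}^{i_j}\Big(\frac t{2^j}-i+1\Big)\mathbf v_{j,i}\Big].\end{aligned}\tag{3}$$
The first line extrapolates two accurate but old gradients. Each lower level corrects it using a smaller, more recent batch.

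**Theorem 1.** *Under Assumptions 1–3, with $\eta=1/(50L)$,*
$$\frac1N\sum_{t=2^{J+1}}^{S-1}\mathbb E\|\nabla F(\mathbf w_t)\|^2\le\frac{100L\Delta}{N}+\frac{13\sigma^2}{4^J}\le\epsilon .$$

*Proof:* See Appendix A.

The output is one of these $N$ iterates, with its index drawn uniformly in advance.

### B. Execution on an Arbitrary Schedule

Call a job *pending* if it is released and incomplete. In round $n$, designate $b_n$ queries of a device with the largest local batch as the *leader's* queries.

1. The leader gives each of its queries to the pending job of lowest level. It takes a step whenever the completed jobs permit one.
2. The other $B_n-b_n$ queries go to the jobs pending at the start of the round, lowest level first. Each job is assigned at most the number of samples it then lacks.
3. After the round, the server merges the results, ignores surplus samples, and takes a step if possible.

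This rule needs no knowledge of future rounds. Its state consists of $O(1)$ vectors per level, so each upload contains $O(J)$ vectors.

### C. The Scaling Law

Let $\omega(x)=\max\{\sqrt x,\,x/2^J\}$. The *load* of a block of consecutive rounds $[p,q]$ is
$$x(p,q)=B_p+\dots+B_{q-1}+b_q .$$
It is the largest number of the block's queries on which one of them can depend, counting itself. The *effective length* of a schedule is
$$\Lambda=\min\sum_{[p,q]}\omega\big(x(p,q)\big),\tag{4}$$
where the minimum is over all partitions of its rounds into blocks.

**Theorem 2 (Round–Batch Scaling Law).** *Under Assumptions 1–3 and (2), the following hold for every schedule, in either mode.*

*(a) If $\Lambda\ge\Lambda_0$, the rule of Section III-B completes $S$ steps. Hence the schedule is $\epsilon$-feasible.*

*(b) If the schedule is $\epsilon$-feasible, then $\Lambda\ge c_0L\Delta/\epsilon$.*

*Proof:* See Appendices B and C.

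The hard instance for (b) has dimension polynomial in $L\Delta/\epsilon$ and $\log\sum_nB_n$.

For optimization we need a consequence that is additive over rounds. Define the *yield* of a round at level $j$ by
$$\psi_j(b,B)=\begin{cases}\omega(b),&b\ge4^j,\\ \min\{B,4^j\}/2^j,&b<4^j.\end{cases}$$

**Corollary 1.** *Every $\epsilon$-feasible schedule satisfies*
$$\sum_n\psi_j(b_n,B_n)\ge c_1L\Delta/\epsilon,\qquad j=0,\dots,J.\tag{5}$$
*This remains true after every $b_{k,n}$ is truncated at $b_{\max}$.*

*Proof:* Scan the rounds, closing a block as soon as its total batch reaches $4^j$. A closed block ending at $q$ contributes at most $2\max\{2^j,\omega(b_q)\}$ to (4). Its total yield is at least $\max\{2^j,\omega(b_q)\}$. A final unclosed block contributes at most $2^j$. Thus $\Lambda\le2\sum_n\psi_j+2^j$, and (5) follows from Theorem 2(b) and (2).

With local steps, a truncated round has yield $\omega(b_{\max})=\Lambda_0$, which alone gives (5). Without local steps, truncation does not change the yields. ∎

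**Remark 1 (Constant Schedules).** Suppose $B_n=B$ and $b_n=b\le4^J$. Then (4) gives
$$R\min\{\sqrt b,\,B/2^{J+1}\}\le\Lambda\le\min\{R\sqrt b,\,\omega(RB)\}.$$
The required number of rounds is therefore
$$\Theta\Big(\frac{L\Delta}{\epsilon}\Big(\frac1{\sqrt b}+\frac{\sigma}{B\sqrt\epsilon}\Big)\Big).$$
An upper bound of this form appears in [9]. Unlike the law in [1], it is finite for every $B$.

## IV. Optimal Batch-Size Control with Slow Fading

### A. Problem Formulation

We minimize $\sum_n\tau_n$ over all $\epsilon$-feasible schedules. The shortest round with global batch at least $B$ has length
$$\tau(B)=\min\Big\{\theta:\sum_k\big\lfloor f_k(\theta-T_k)_+\big\rfloor\ge B\Big\}.$$
This is the latency equilibrium of [1], except that devices too slow to contribute are left out. The shortest round in which one device makes $b$ queries has length
$$\tau_{\rm loc}(b)=\min_k(T_k+b/f_k).$$

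### B. Optimal Control

**Theorem 3.** *Under Assumptions 1–3, (2) and slow fading, $T^*=\Theta(\Gamma_{\rm slow}L\Delta/\epsilon)$ with universal constants. Without local steps,*
$$\Gamma_{\rm slow}=\sum_{j=0}^J\frac{\tau(4^j)}{2^j}.\tag{6}$$
*With local steps,*
$$\Gamma_{\rm slow}=\min_{b\in\{1,\dots,b_{\max}\}}\Big\{\frac{\tau_{\rm loc}(b)}{\omega(b)}+\sum_{j\le J:\,4^j>b}\frac{\tau(4^j)}{2^j}\Big\}.\tag{7}$$
*Both upper bounds are attained with one vector per upload.*

*Proof:* See Appendix D.

To describe the schedule, take a minimizing $b$, or $b=1$ without local steps. A device attaining $\tau_{\rm loc}(b)$ is the permanent leader and keeps the state. If $b\ge4^J$, it runs the whole algorithm in one round. Otherwise let $h=\lfloor\log_4b\rfloor$, and do the following for each multiple $t$ of $2^h$ with $0\le t<S$.

1. In one round, the leader completes the jobs of levels at most $h$ released in $[t,t+2^h)$. It uploads $\mathbf w_{t+2^h}$, or the output in its last round.
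2. For each $j\in(h,J]$ with $2^j\mid t$, one round of length at most $\tau(4^j)$ completes job $(j,t/2^j)$. The server broadcasts the result.

**Remark 2 (The C² Tradeoff).** Without local steps, the batch sizes from $t=1$ onward are $1,1,4,1,1,4,16,\dots$, with terms above $4^J$ omitted. This sequence does not depend on $K$, $f_k$ or $T_k$. It uses $O(L\Delta/\epsilon)$ rounds and $O(L\Delta\sigma/\epsilon^{3/2})$ samples, and both counts are optimal by (5). Up to constants, only the allocation of each batch needs to be tuned to the network.

## V. Adaptive Batch-Size Control with Fast Fading

### A. Problem Formulation

A *base rule* $\pi$ is a randomized map from the channel state $\mathbf T$ to a nonzero allocation in $\{0,\dots,b_{\max}\}^K$. It induces a random triple $(b,B,\tau)$, with $\tau$ given by (1). Define
$$\Gamma_{\rm fast}=\inf_\pi\frac{\mathbb E_\pi\tau}{\min_{0\le j\le J}\mathbb E_\pi\psi_j(b,B)}.\tag{8}$$
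The yields are nondecreasing in each local batch size. It therefore suffices to choose a deadline $\theta$ and allocate $\min\{b_{\max},\lfloor f_k(\theta-T_k)_+\rfloor\}$ queries to device $k$.

### B. Adaptive Control

A base rule supplies each level at the right average rate, but random gaps in the supply can reduce $\Lambda$. We repair these gaps by enlarging other batches.

Assume $\Gamma_{\rm fast}<\infty$. Fix $\pi$ with $\mathbb E\tau\le2\Gamma_{\rm fast}\rho$, where $\rho=\min_j\mathbb E\psi_j$. Let $h$ be the largest $j\le J$ with $\mathbb E[\omega(b)\mathbf 1\{b\ge4^j\}]\ge\rho/2$. It exists because $\psi_0=\omega(b)$. For $h<j\le J$,
$$\mathbb E\min\{B,4^j\}\ge\rho2^{j-1},\qquad\text{and hence}\qquad\rho\le2^{j+1}.\tag{9}$$

**Lemma 1 (Assigning Rounds to Levels).** *There are events $A_j$, $h<j\le J$, determined by $B$ and auxiliary randomness, such that at most two occur at once and*
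$$\mathbb E\big[\min\{B,4^j\}\mathbf 1_{A_j}\big]\ge\rho2^j/8 .$$

*Proof:* See Appendix E.

The policy runs in epochs of $R_0=\Theta(\Lambda_0/\rho)$ rounds, numbered from $1$ within each epoch. Level $j$ is *supplied* on a set of rounds if their base draws satisfy $\sum\min\{B,4^j\}\mathbf 1_{A_j}\ge4^j$. Its *age* $a_j(n)$ is the least $\ell\le n-1$ such that it is supplied on rounds $n-\ell,\dots,n-1$. If there is no such $\ell$, set $a_j(n)=n$.

**Algorithm 1 (Adaptive Control).** In round $n$ of an epoch:

1. Observe the channel. Draw a base allocation from $\pi$, together with its events $A_j$.
2. Multiply every local batch size by
$$m_n=1+\sum_{h<j<J}\mathbf 1_{A_j}\Big\lceil\big(\rho\,a_{j+1}(n)/2^j\big)^4\Big\rceil .$$
3. Run the round by the rule of Section III-B.

Stop after the first epoch whose effective length is at least $\Lambda_0$.

**Theorem 4.** *Under Assumptions 1–3, (2) and i.i.d. fast fading, $T^*=\Theta(\Gamma_{\rm fast}L\Delta/\epsilon)$ in either mode, with universal constants. When $\Gamma_{\rm fast}$ is finite, Algorithm 1 attains this order with $O(J)$ vectors per upload.*

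*Proof:* See Appendix F.

If upload time is instead charged per vector, the upper bound grows by a factor of at most $O(J)$.

**Remark 3 (Rayleigh Fading).** In the Rayleigh model of [1], the upload time has a tail of order $1/\theta$ at $\theta$, and hence infinite mean. Every policy that waits for all devices therefore has infinite expected latency. With two or more independent links, the smallest upload time has tail $O(1/\theta^2)$, so $\Gamma_{\rm fast}$ is finite.

## VI. Comparison with Benchmark Schemes

Our comparison is analytical. Consider slow fading with $K=2^J$, $f_k=1$ and $T_k=k$.

**Corollary 2.** *On this network, under Assumptions 1–3 and (2), the schedule of Remark 2 has latency $O((L\Delta/\epsilon)\log K)$. Even with local steps, an $\epsilon$-feasible schedule has latency*

- *$\Omega(K^{1/3}L\Delta/\epsilon)$ if its round lengths are monotone;*
- *$\Omega(K^{1/2}L\Delta/\epsilon)$ if every device joins every round.*

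*Proof:* The first $2^j$ devices can make $2^j$ queries each and upload within time $2^{j+1}$. Hence (6) is at most $2(J+1)$.

For the lower bounds, let $T$ be the total latency. Every round has $b_n\le\tau_n$ and $B_n\le\tau_n^2$.

If the lengths are monotone, the rounds with $\tau_n<K^{2/3}$ form one block, with load at most $K^{2/3}T$. Make every other round its own block, contributing at most $\omega(\tau_n)\le\tau_nK^{-1/3}$. Then $\Lambda\le K+2TK^{-1/3}$.

If all devices join every round, then $\tau_n>K$, and single-round blocks give $\Lambda\le TK^{-1/2}$. In both cases, apply Theorem 2(b) and (2). ∎

The first class contains the constant batches of [1] and the increasing batches of [3]. The design of [1] also belongs to the second.

When $T_k=0$, the guarantee of Rennala MVR [11] in regime (2) is $O(\tau(2^J)L\Delta/\epsilon)$. Since $\tau(4^j)\le(1+4^j/2^J)\tau(2^J)$, the sum (6) is at most $4\tau(2^J)$. It can be much smaller. For $f_k=k^{-1/2}$ and $K\ge4^J$, we have $\tau(B)=\Theta(\sqrt B)$ for $B\le4^J$. Then (6) is $\Theta(J)$, whereas $\tau(2^J)=\Theta(2^{J/2})$.

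## VII. Conclusion

For synchronous FL with i.i.d. data and mean-squared smooth losses, the effective length decides, up to constants, whether a batch-size schedule can reach a small target error. This yields order-optimal control under both slow and i.i.d. fast fading. On some networks, any order-optimal schedule must move repeatedly between short and long rounds.

We have not optimized the constants or tested the policies experimentally. The lower bounds do not cover asynchronous protocols or batch sizes chosen from observed gradients. It also remains open whether Theorem 4 can be attained with $O(1)$ vectors per upload.

## Appendix

### A. Proof of Theorem 1

**Lemma 2.** *Let $(H_t)_{t\in\mathbb Z}$ be a sequence in a Hilbert space with finitely many nonzero increments. Then*
$$\sum_{j\ge0}2^{-j}\sum_i\|H_{i2^j}-2H_{(i-1)2^j}+H_{(i-2)2^j}\|^2\le47\sum_t\|H_t-H_{t-1}\|^2 .$$

*Proof:* Put $a_{j,i}=2^{-j}(H_{i2^j}-H_{(i-1)2^j})$ and $\delta_{j,i}=(a_{j,2i}-a_{j,2i-1})/2$. Define
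$$E_j=2^j\sum_i\|a_{j,i}\|^2,\qquad q_j^2=2^{j+1}\sum_i\|\delta_{j,i}\|^2,\qquad v_j^2=2^j\sum_i\|a_{j,i}-a_{j,i-1}\|^2 .$$
We must show $\sum_jv_j^2\le47E_0$.

Since $a_{j+1,i}=(a_{j,2i-1}+a_{j,2i})/2$, the parallelogram law gives $q_j^2=E_j-E_{j+1}$. Hence $\sum_jq_j^2\le E_0$.

The consecutive differences at level $j$ are $2\delta_{j,i}$ and $(a_{j+1,i+1}-a_{j+1,i})-\delta_{j,i+1}-\delta_{j,i}$. The triangle inequality gives $v_j\le v_{j+1}/\sqrt2+2q_j$. As $v_j\le2\sqrt{E_0}$, iteration yields $v_j\le2\sum_{r\ge0}2^{-r/2}q_{j+r}$. By Young's convolution inequality,
$$\sum_jv_j^2\le4(1-2^{-1/2})^{-2}E_0<47E_0 .\qquad∎$$

*Exactness of (3).* Write $\mathbf h_t=\nabla F(\mathbf w_t)$. Let $\bar{\mathbf v}_{j,i}$ be the job result with $\nabla F$ in place of $\nabla l$. Define
$$P_{j,i}(t)=\mathbf h_{i2^j}+(t/2^j-i)(\mathbf h_{i2^j}-\mathbf h_{(i-1)2^j}).$$
For $j<J$, direct expansion gives
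$$P_{j,i}-P_{j,i-1}=(t/2^j-i+1)\bar{\mathbf v}_{j,i},\qquad P_{j,2i}-P_{j+1,i}=\tfrac12(t/2^j-2i)\bar{\mathbf v}_{j,2i}.$$
With $\bar{\mathbf v}$ in place of $\mathbf v$, the first line of (3) is $P_{J,i_J}$ and the $j$-th bracket is $P_{j,i_j}-P_{j+1,i_{j+1}}$. The sum telescopes to $P_{0,t}(t)=\mathbf h_t$. Thus $\mathbf e_t=\mathbf g_t-\mathbf h_t$ is a combination of the job errors $\mathbf v_{j,i}-\bar{\mathbf v}_{j,i}$ with deterministic coefficients.

*Variance.* The points used by a job depend only on jobs released earlier, and its samples are fresh. In order of release, the job errors are therefore martingale differences, and hence orthogonal.

We have $i_j-2i_{j+1}\in\{1,2\}$ and $0\le t/2^j-i_j<2$. So a job of level $j<J$ appears in at most $3\cdot2^j$ steps, with coefficients in $[0,4]$. The two top-level coefficients have absolute values at most $3$ and $2$.

Let $H_t=\nabla l(\mathbf w_t;\cdot)$, viewed in $L^2$ of the sample distribution and frozen after $t=S$. For $j<J$, the error of job $(j,i)$ has second moment at most
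$$4^{-j}\,\mathbb E\|H_{i2^j}-2H_{(i-1)2^j}+H_{(i-2)2^j}\|^2 .$$
Apply Lemma 2 to each trajectory, and then Assumption 1. With sums over $2^{J+1}\le t<S$,
$$\sum_t\mathbb E\|\mathbf e_t\|^2\le48\cdot47\,L^2\eta^2\sum_t\mathbb E\|\mathbf g_t\|^2+13N\sigma^2/4^J .$$

*Descent.* By Jensen's inequality $F$ is $L$-smooth, so
$$F(\mathbf w_{t+1})\le F(\mathbf w_t)-\tfrac\eta2\|\mathbf h_t\|^2-\tfrac\eta2(1-L\eta)\|\mathbf g_t\|^2+\tfrac\eta2\|\mathbf e_t\|^2 .$$
Sum over $t$ and take expectations. Since $48\cdot47/2500<49/50$, the terms in $\|\mathbf g_t\|^2$ can be dropped. Dividing by $\eta N/2$ completes the proof. ∎

### B. Proof of Theorem 2(a)

Let the rule continue past $S$ steps if it can. Let $t_n$ be the number of steps after round $n$, with $t_0=0$ and $t_{-1}=-1$. Jobs with $i=0$ count as released in round $0$.

After $t$ steps, only job $(j,\lfloor t/2^j\rfloor)$ can be pending at level $j$. It blocks the next step exactly when $2^j\mid t+1$. Whenever the leader makes a query, some pending job is blocking, and therefore so is the pending job of lowest level. Hence the leader works only on blocking jobs.

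Fix a round $q$. Let $(j,i)$ be a job of highest level among those on which the leader works in that round. If it was released before round $q$, let $p-1$ be its release round. Otherwise let $p=q$. Put $u=t_q-t_{p-2}$. The job was released at step $i2^j>t_{p-2}$ and was blocking at step $(i+1)2^j-1\le t_q$. Hence $u\ge2^j$.

The job is pending throughout rounds $p,\dots,q-1$ and at the end of each. All queries in those rounds therefore go to levels at most $j$. So do the leader's queries in round $q$.

At level $j'\le j$, at most $u/2^{j'}+2$ jobs are pending at some time during $[p,q]$. Each receives at most $2\cdot4^{j'}$ queries, including surplus. Thus
$$x(p,q)\le\sum_{j'\le j}2\cdot4^{j'}\big(u/2^{j'}+2\big)\le10u2^j,\qquad\text{so}\qquad\omega\big(x(p,q)\big)\le10u .$$

Start from $q=R$ and repeat with $q$ replaced by $p-1$. This partitions the rounds. Each increment $t_n-t_{n-1}$ occurs in at most two of the values $u$, and the increment for $n=0$ occurs once. Hence $\Lambda\le20t_R+10$. As $t_R$ is an integer, $\Lambda\ge20S$ implies $t_R\ge S$. ∎

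### C. Proof of Theorem 2(b)

**Step 1: The instance.** Fix widths $d_1,\dots,d_M\in[1,\bar d]$ with consecutive ratios in $[1/2,2]$. Fix an integer $m\ge M$ and signs $s_{ir}\in\{\pm1\}$. The variable $\mathbf y$ has blocks $\mathbf y_1,\dots,\mathbf y_M\in\mathbb R^m$. A sample $z$ consists of independent Bernoulli variables $z_{ir}$ with means $p_i=1/(16d_i^2)$. With $\phi=\tanh$ and $u_{ir}=\sqrt m\,y_{ir}/d_i$, set
$$Y_i=\frac1m\sum_rs_{ir}\phi(u_{ir}),\qquad Y_i^z=\frac1m\sum_r\frac{z_{ir}}{p_i}s_{ir}\phi(u_{ir}).$$
Fix a smooth nondecreasing $\Phi$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Put $\Phi_0=1$, $\Phi_i=\Phi(Y_i)$, $\kappa(u)=\frac12(|u|-2)_+^2$, and
$$V_i=\bar d^{-2}\sum_{i'\ge i}d_{i'}^2\Phi_{i'}^2,\qquad\Theta_i=\Phi_{i-1}\big(1-\Phi(V_i)\big).$$
Define
$$F=\sum_id_i\Big[\frac1m\sum_r\kappa(u_{ir})-\Phi_{i-1}(1+Y_i)\Big],\qquad l(\cdot\,;z)=F-\sum_id_i\Theta_i(Y_i^z-Y_i).$$
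Then $\mathbb E\,l=F$ and $F(0)-\inf F\le2\sum_id_i$.

**Step 2: Large gradients.** Suppose $Y_M<1/2$, and let $i$ be the first index with $Y_i<1/2$. Since $\Phi_{i-1}=1$, $\Phi'\ge0$ and all $|Y_{i'}|\le1$, there is $\lambda\ge1$ such that
$$\sqrt m\,s_{ir}\,\partial F/\partial y_{ir}=\kappa'(s_{ir}u_{ir})-\lambda\phi'(s_{ir}u_{ir}).$$
The right side is at most $-\phi'(3)$ whenever $s_{ir}u_{ir}\le2$. This holds for at least $m/5$ indices $r$, since otherwise $Y_i\ge\frac45\tanh2-\frac15>\frac12$. Therefore
$$Y_M<1/2\quad\Longrightarrow\quad\|\nabla F\|^2\ge c_2:=\phi'(3)^2/5.\tag{10}$$

**Step 3: Variance and smoothness.** The functions $Y_i$ and $\Phi_i$ depend only on block $i$. Their gradients have norm at most $C/d_i$ and their Hessians have norm at most $C/d_i^2$. Each summand of $F$ involves at most two adjacent blocks, so $F$ is $C$-smooth.

Likewise $\|\nabla V_i\|^2\le CV_i/\bar d^2$ and $\|\nabla^2V_i\|\le C/\bar d^2$. Write $I_i=\mathbf 1\{V_i\le1/2\}$. For every direction $\mathbf x$, with $\mathbf x_0=0$, it follows that
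$$\|\nabla\Theta_i\|\le\frac C{d_i},\qquad\|\nabla^2\Theta_i\|\le\frac C{d_i^2},\qquad|\langle\nabla\Theta_i,\mathbf x\rangle|\le\frac{C\|\mathbf x_{i-1}\|}{d_i}+\frac{C\Phi_{i-1}I_i\|\mathbf x\|}{\bar d}.$$
If $i_0$ is the first index with $I_{i_0}=1$, then
$$\sum_id_i^2\Phi_{i-1}^2I_i\le\bar d^2+4\bar d^2V_{i_0}\le3\bar d^2.\tag{11}$$
If there is no such index, the sum is zero.

We have $l-F=-\sum_{i,r}(z_{ir}/p_i-1)s_{ir}\nu_{ir}$, where $\nu_{ir}=(d_i/m)\Theta_i\phi(u_{ir})$. The random coefficients are independent and centered, with variances at most $16d_i^2$. With $\mathbf e_{ir}$ the coordinate vector,
$$\nabla\nu_{ir}=\frac{d_i}m\phi\,\nabla\Theta_i+\frac{\Theta_i\phi'}{\sqrt m}\mathbf e_{ir},$$
$$\nabla^2\nu_{ir}\,\mathbf x=\frac{d_i}m\phi\,\nabla^2\Theta_i\mathbf x+\frac{\phi'}{\sqrt m}\big(x_{ir}\nabla\Theta_i+\langle\nabla\Theta_i,\mathbf x\rangle\mathbf e_{ir}\big)+\frac{\Theta_i\phi''}{d_i}x_{ir}\mathbf e_{ir}.$$
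Using (11) and $m\ge M$, we obtain
$$\mathbb E\|\nabla l-\nabla F\|^2\le C\sum_id_i^2\big(1/m+\Theta_i^2\big)\le C_2\bar d^2,$$
$$\mathbb E\|\nabla^2(l-F)\mathbf x\|^2\le C\sum_i\Big(\frac{\|\mathbf x\|^2}m+\|\mathbf x_i\|^2+d_i^2\langle\nabla\Theta_i,\mathbf x\rangle^2\Big)\le C\|\mathbf x\|^2 .$$
Integrating along segments shows that $l$ satisfies Assumption 1 with a universal constant $C_1$.

**Step 4: Limited information.** The *predecessors* of a query are the queries on which it may depend. This relation is transitive. Treat the output as a final query that all others precede. Suppose the queries are divided into groups $G_1,\dots,G_M$, possibly empty, such that:

- the output lies in $G_M$;
- a query in $G_i$ has no predecessor in a later group, and has at most $d_i^2$ predecessors in $G_i$.

Draw the signs uniformly. Draw in advance a pool of $\sum_nB_n$ samples from which the queries choose. Consider a modified run, in which queries in $G_i$ are answered using $l$ with $\Phi_{i'}$ replaced by zero for all $i'\ge i$.

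After this replacement $\Theta_i=\Phi_{i-1}$, so $Y_i$ cancels from $l$. The answer thus uses no sign from a block after $i$. It uses $s_{ir}$ only if $z_{ir}=1$.

By Chernoff's bound, a given sample has more than $2p_im$ ones in block $i$ with probability at most $e^{-m/(48\bar d^2)}$. Condition on the rule's randomness and on a pool in which this never happens.

Fix a query in $G_i$. Simulating its predecessors in the modified run reads, adaptively, at most $2p_imd_i^2=m/8$ signs of block $i$ and none of later blocks. Given the signs read, the others are independent and uniform. At each point of this query and for each $i'\ge i$, Hoeffding's inequality therefore gives
$$\mathbb P(Y_{i'}\ge1/4)\le e^{-m/128}.$$

Take $m\ge\max\{M,\,C\bar d^2\log(2M\sum_nB_n)\}$. By a union bound, with probability at least $1/2$ the pool is as required and none of these events occurs. The modified and true losses then agree near every queried point, so the two runs coincide by induction. In particular, the output has $Y_M<1/4$. By (10) and averaging, some fixed choice of signs gives $\mathbb E\|\nabla F(\text{output})\|^2\ge c_2/2$.

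**Step 5: Groups from the partition.** Let $a^2=4\epsilon/c_2$. Let $\bar d$ be the largest power of two with $C_2a^2\bar d^2\le\sigma^2$. By (2), $\bar d\ge1$, and also $\bar d\ge c2^J$.

Take a block $[p,q]$ of an optimal partition in (4), with load $x$. Number the queries of rounds $p,\dots,q-1$ consecutively, in an order compatible with precedence. Give a query of round $q$ the number $B_p+\dots+B_{q-1}$ plus its position on its device. Without local steps, take this position to be $1$. All numbers are at most $x$. Within the block, the predecessors of any query have distinct, smaller numbers.

If $x\le\bar d^2$, make the block one group, whose width is the least power of two that is at least $\sqrt x$. Otherwise cut the numbers into $\lceil x/\bar d^2\rceil$ ranges of length at most $\bar d^2$, each forming a group of width $\bar d$. In both cases the widths sum to at most $C\omega(x)$.

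Add a last group of width $1$ for the output. Then surround each group of width $d$ by empty groups so that the widths read $1,2,\dots,d,\dots,2,1$. All requirements of Steps 1 and 4 now hold, and $\sum_id_i\le C\Lambda$.

Finally, use the loss $(C_1a^2/L)\,l\big(L\mathbf w/(C_1a);z\big)$. It satisfies Assumptions 1 and 3, and its initial gap is at most $C\epsilon\Lambda/L$. The expected squared gradient norm at the output is at least $a^2c_2/2=2\epsilon$. If $\Lambda<c_0L\Delta/\epsilon$ with $c_0$ small, Assumption 2 also holds, so the schedule is not $\epsilon$-feasible. ∎

### D. Proof of Theorem 3

Since $\tau_{\rm loc}(1)=\tau(1)$, formula (6) is the case $b=1$ of (7).

*Upper bound.* Suppose $b<4^J$. The schedule of Section IV completes every job in time. A leader round contains $\sum_{j\le h}2^{h-j}4^j<2b$ queries, so it lasts at most $2\tau_{\rm loc}(b)$. There are at most $2S/2^h\le4S/\omega(b)$ leader rounds, and at most $2S/2^j$ rounds of each level $j>h$. The total latency is at most $8S\Gamma_{\rm slow}$.

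If $b\ge4^J$, the whole algorithm needs at most $4S2^J\le b_{\max}$ queries. Its latency is at most $(b_{\max}/b)\tau_{\rm loc}(b)=\Lambda_0\Gamma_{\rm slow}$.

*Lower bound.* Take an $\epsilon$-feasible schedule of latency $T$ and truncate it at $b_{\max}$. Write $P=c_1L\Delta/\epsilon$. Let $h$ be the largest $j\le J$ with
$$\sum_n\omega(b_n)\mathbf 1\{b_n\ge4^j\}\ge P/2 .$$
It exists by (5) at $j=0$. Since $\tau_n\ge\tau_{\rm loc}(b_n)$, some $b=b_n\ge4^h$ satisfies
$$\tau_{\rm loc}(b)/\omega(b)\le2T/P.\tag{12}$$
If $h=J$ we are done. Otherwise (5) gives $\sum_n\min\{B_n,4^j\}\ge P2^{j-1}$ for $h<j\le J$.

Fix an integer $y\in[1,4^J]$, and let $j'$ be the least $j>h$ with $4^j\ge y$. Summing two geometric series and using $\min\{B,y\}\ge(y/4^{j'})\min\{B,4^{j'}\}$ gives
$$\sum_{j=h+1}^J\frac{\min\{4^j,y\}}{2^j}\le\frac{6y}{2^{j'}}\le\frac{12}P\sum_n\min\{B_n,y\}.\tag{13}$$

Multiplying an allocation by an integer $r$ shows that $\tau(rB)\le r\tau(B)$. Hence the function
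$$\bar\tau(B)=\inf_{B'\in\mathbb Z^+}\tau(B')(1+B/B')$$
satisfies $\tau\le\bar\tau\le2\tau$. It is nonnegative, nondecreasing and concave. So there are $\gamma_y\ge0$ with
$$\bar\tau(\min\{B,4^J\})=\sum_{y=1}^{4^J}\gamma_y\min\{B,y\}\qquad\text{for all integers }B\ge1 .$$
Multiply (13) by $\gamma_y$ and sum over $y$. As $\tau(B_n)\le\tau_n$, this gives $\sum_{j>h}\tau(4^j)/2^j\le24T/P$. Together with (12), $\Gamma_{\rm slow}\le26T/P$. ∎

### E. Proof of Lemma 1

Breaking ties at random, write $B=g(U)$ with $U$ uniform on $(0,1)$ and $g$ nondecreasing.

If $\mathbb P(B\ge4^j)\ge\rho2^{-j}/4$, take
$$A_j=\{\rho2^{-j}/8<1-U<\rho2^{-j}/4\}.$$
On this event $B\ge4^j$, so the required expectation equals $\rho2^j/8$.

Otherwise (9) gives $\mathbb E[B\mathbf 1\{B<4^j\}]\ge\rho2^j/4$. Take
$$A_j=\Big\{\rho2^j/8<\int_0^Ug<\rho2^j/4\Big\}.$$
On this event $B<4^j$, and the expectation is again $\rho2^j/8$.

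Events of the same kind are disjoint, so at most two occur at once. ∎

### F. Proof of Theorem 4

*Lower bound.* Consider a policy of finite expected latency. Each round lasts at least $1/\max_kf_k$, so $\mathbb ER<\infty$. Truncate its allocations at $b_{\max}$ and form the probability measure
$$\frac1{\mathbb ER}\sum_{n\ge1}\mathbb P\big(n\le R,\ (\mathbf T_n,(b_{k,n})_k)\in\cdot\,\big).$$
The event $\{n\le R\}$ is independent of $\mathbf T_n$. The first marginal is therefore the fading law, and the measure defines a base rule $\pi$. By Corollary 1, $\mathbb ER\cdot\mathbb E_\pi\psi_j\ge c_1L\Delta/\epsilon$ for every $j$. The expected latency is thus at least
$$\mathbb ER\cdot\mathbb E_\pi\tau\ge c_1\Gamma_{\rm fast}L\Delta/\epsilon .$$

*Upper bound.* We analyze one epoch. Here $(b_n,B_n,\tau_n)$ denotes the base draw, so the actual global batch is $m_nB_n$. For the analysis, extend the base draws independently beyond the epoch.

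**Step 1: Cost of a round.** The variable $X=\min\{B,4^j\}\mathbf 1_{A_j}/4^j$ lies in $[0,1]$ and has mean at least $\rho2^{-j}/8$. Since $e^{-X}\le1-X/2$, Markov's inequality gives
$$\mathbb P(\text{level }j\text{ is not supplied on }\ell\text{ given rounds})\le3\exp(-\rho\ell/2^{j+4}).\tag{14}$$
With (9), this implies $\mathbb E(\rho a_{j+1}(n)/2^j)^4\le C$. The ages are independent of the draw in round $n$, and the actual round lasts at most $m_n\tau_n$. Since at most two events $A_j$ occur,
$$\mathbb E[m_n\tau_n]\le\mathbb E\tau+C\sum_j\mathbb E[\tau\mathbf 1_{A_j}]\le C\,\mathbb E\tau.\tag{15}$$

**Step 2: Masses and bad rounds.** We bound $\Lambda$ from below by the mass distribution principle of fractal geometry [16]. Give round $n$ the mass
$$\mu_n=\vartheta\,\omega(b_n)\mathbf 1\{b_n\ge4^h\},$$
where $\vartheta\in(0,1]$ makes $\mathbb E\mu_n=\rho/2$. Note that $\mu_n\le\omega(b_n)\le\Lambda_0$.

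For a constant $Q\ge4$ and $h<j\le J$, let $\ell_j=2\lceil Q2^j/\rho\rceil$. By (9), $2Q2^j\le\rho\ell_j\le3Q2^j$. Call round $n$ *bad* if, for some such $j$, one of the following holds:

1. level $h+1$ is not supplied on rounds $n+\ell_j/2+1,\dots,n+\ell_j$;
2. $\sum_{n'=n+1}^{n+\ell_j}\mu_{n'}\mathbf 1\{b_{n'}\le4^j\}>3Q2^j$.

Otherwise call it *good*.

By (14), the first kind of failure has total probability at most $\sum_{r\ge0}3e^{-Q2^r/16}$. The sum in the second condition has mean at most $\frac32Q2^j$. Chebyshev's inequality bounds the total probability of the second kind by
$$\frac4{3Q\rho}\,\mathbb E\Big[\mu\sum_j2^{-j}\sqrt b\,\mathbf 1\{b\le4^j\}\Big]\le\frac4{3Q}.$$
Fix a universal $Q$ for which a round is bad with probability at most $1/16$. This event depends only on later draws, so it is independent of $\mu_n$.

**Step 3: Samples after a good round.** We claim that if $n$ is good and $n+\ell_j\le R_0$, then rounds $n+1,\dots,n+\ell_j$ have actual total batch at least $4^j$.

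For $0\le r\le j-h-1$, let $W_r$ be the set of rounds $n'$ with
$$n+(1-2^{-r/2})\ell_j/2<n'\le n+\ell_j .$$
Take the least $r$ for which level $j-r$ is supplied on $W_r$. It exists because $n$ is good. If $r=0$, the claim follows.

Otherwise level $j-r+1$ is not supplied on $W_{r-1}$. Every $n'\in W_r$ then satisfies
$$a_{j-r+1}(n')\ge(\sqrt2-1)2^{-r/2}\ell_j/2\ge2^{j-r/2}/\rho .$$
So every round of $W_r$ in which $A_{j-r}$ occurs has multiplier at least $4^r$. The base batches of these rounds total at least $4^{j-r}$, which proves the claim.

**Step 4: Good mass in a block.** Consider consecutive rounds with actual total batch $y<4^J$. If $y<4^h$, their mass is zero. Otherwise choose $j\in(h,J]$ with $4^{j-1}\le y<4^j$.

The first good round among them, if there is one, has mass at most $\sqrt y$. By Step 3, fewer than $\ell_j$ of these rounds follow it. Each has $b_{n'}\le4^j$, so their mass is at most $3Q2^j\le6Q\sqrt y$. The good rounds thus carry mass at most $(6Q+1)\sqrt y$.

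If $y\ge4^J$, scan the rounds and close a segment whenever its total reaches $4^J$. There are at most $y/4^J$ closing rounds. Since $\omega(b)\le2^J+b/2^J$, their mass is at most $2y/2^J$. Removing them leaves at most $2y/4^J$ runs of the previous kind. So for every $y$, the good mass is at most $(12Q+4)\omega(y)$.

Apply this to rounds $p,\dots,q-1$ of a block, and add $\mu_q\le\omega(b_q)$. The good mass of the block is at most $12Q+5$ times its contribution to (4). Hence
$$\Lambda(\text{epoch})\ge\frac{\text{total mass of the good rounds}}{12Q+5}.\tag{16}$$

**Step 5: Conclusion.** Set $R_0=\lceil8(12Q+5)\Lambda_0/\rho\rceil$. Since $\rho\le\mathbb E\psi_0\le\Lambda_0$, we have $R_0\le C\Lambda_0/\rho$.

The total mass has mean $M_0=R_0\rho/2\ge4(12Q+5)\Lambda_0$ and variance at most $\Lambda_0M_0$. It is therefore at least $M_0/2$ with probability at least $3/4$. The mass of the bad rounds has mean at most $M_0/16$, so it is at most $M_0/4$ with probability at least $3/4$. By (16), the epoch has effective length at least $\Lambda_0$ with probability at least $1/2$.

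Restricting a partition to consecutive rounds cannot increase its sum in (4). When Algorithm 1 stops, the whole schedule therefore has $\Lambda\ge\Lambda_0$, and Theorem 2(a) applies. The epochs are i.i.d., so Wald's identity and (15) bound the expected latency by
$$2R_0\cdot C\,\mathbb E\tau\le C\Lambda_0\Gamma_{\rm fast}.\qquad∎$$
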